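# The Price of a Recency Slot in the Verification of Database-Driven Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Recency bounding makes database manipulating systems verifiable by letting an action modify only the $b$ most recent values, while its first-order guard may read the whole database. The bound is meant to be raised until a bug appears. We ask what each additional slot costs, and show that the answer depends on what "recent" means. We consider reachability and violation of LTL-FO properties, in which data variables shared across time are universally quantified at the front.

If values are ordered by creation, as in the original definition, both problems are 2-EXPSPACE-complete for every $b\ge2$, and remain so when $b$ is part of the input in binary. The previously known procedure was non-elementary. If values are ordered by their last use in an action, each slot costs exactly one exponential. For every fixed $b\ge2$ the problems are then $(b+1)$-EXPSPACE-complete, and $(b+1)$-NEXPTIME-complete when arities are bounded by a constant $a\ge 2$. For $b=1$ the two orders coincide and the problems are 2-NEXPTIME-complete.

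## 1 Introduction

A data-aware business process runs over a database that can grow without limit, so even its simplest verification problems are undecidable. One line of research regains decidability by restricting how the process queries its data [8]. Another assumes that the database stays below a fixed size [4].

Abdulla, Aiswarya, Atig, Montali and Rezine [1] found an approach that needs neither restriction. Their *database manipulating systems* (DMSs) have arbitrary first-order guards and unbounded databases. The analysis is confined to runs in which every action takes its parameters from a window of the $b$ most recently created values. They proved that these runs can be model checked against a monadic second-order logic, by a non-elementary procedure. They left open the finer complexity, the existence of an elementary procedure for temporal logics, and decidability when the window holds the most recently *accessed* values.

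An under-approximation is used by raising its bound repeatedly. This suggests the question of the present paper: *what does one more slot in the window cost?*

The choice between creation and access might seem irrelevant to this question. A value can be accessed only when it is already in the window, so an access merely permutes the window. Nevertheless, the two orders give very different answers. Our main result is that reachability and violation of LTL-FO properties are complete for the following classes.

| Order | $b=1$ | fixed $b\ge2$, arity at most a fixed $a\ge2$ | fixed $b\ge2$, unbounded arity |
|---|---|---|---|
| creation | 2-NEXPTIME | 2-EXPSPACE | 2-EXPSPACE |
| access | 2-NEXPTIME | $(b+1)$-NEXPTIME | $(b+1)$-EXPSPACE |

Under the creation order, the upper bound holds even if $b$ is given in binary. In particular, the recency-bounded runs of [1] admit elementary temporal verification with no restriction on guards or schema.

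The difference comes from the databases that can be built. Under the creation order, two values that share a fact are close in the recency order. Under the access order, $b-1$ values can stay in the window while unboundedly many others pass through it. Each of them supports one level of a tree, and a first-order guard extracts one exponential from each level.

For the upper bounds, we write the database as a word, from its oldest value to its newest. We bound the number of first-order types among the prefixes of any *one* such word. A DMS then becomes a pushdown system that tests the type of its stack, and we analyse it without constructing the set of all types.

## 2 Preliminaries

**Databases.** A schema is a finite set of relation names with arities, written in unary. An instance $I$ is a finite set of facts over a countably infinite domain. Relations of arity zero are *propositions*. A value is *active* if it occurs in a fact, and $\mathrm{adom}(I)$ is the set of active values. Queries are first-order formulas with equality whose quantifiers range over $\mathrm{adom}(I)$.

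**Types.** Two structures satisfy the same sentences of quantifier rank at most $q$ exactly when Duplicator wins the $q$-round Ehrenfeucht–Fraïssé game on them. We use the following form of Hanf locality for strings, viewed as labelled successor structures.

**Fact 1** ([10, 15]). *For every $q$ there is $r=2^{O(q)}$ with the following property, over any alphabet. Suppose two strings have the same prefix of length $r$ and the same suffix of length $r$, where the whole string is taken if it is shorter. Suppose also that every word of length at most $r$ occurs equally often in both, or at least $r$ times in both. Then the strings satisfy the same sentences of rank at most $q+3$.*

**Complexity.** Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. When $n$ is the input size, $E_k$ stands for any quantity bounded by $\exp_k(n^{O(1)})$. For $k\ge2$ we have $E_k^{E_1}=E_k$ and $E_2^{E_k}=E_{k+1}$. The classes $k$-NEXPTIME and $k$-EXPSPACE are nondeterministic time $E_k$ and space $E_k$. The latter equals alternating time $E_k$ [6]. Hardness refers to polynomial-time reductions.

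## 3 Framework

We use the model of [1]. A DMS consists of an initial instance containing only propositions, and finitely many actions $\langle\vec u,\vec v,Q,\mathit{Del},\mathit{Add}\rangle$, where:

- the *guard* $Q$ is a query whose free variables are the *parameters* $\vec u$;
- $\mathit{Del}$ is a finite set of facts over $\vec u$;
- $\mathit{Add}$ is a finite set of facts over $\vec u$ and the *fresh variables* $\vec v$, and it mentions every fresh variable.

**Execution semantics.** A step from $I$ chooses an action and a substitution $\sigma$. The parameters receive active values, not necessarily distinct, that satisfy $Q$. The fresh variables receive distinct values that have never been used. The next instance is
$$(I\setminus\sigma(\mathit{Del}))\cup\sigma(\mathit{Add}).$$
An *execution* is a finite sequence of steps from the initial instance, and a *run* is an infinite one.

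**Example 3.1.** One action opens an order by adding $\mathit{Order}(v)$ for a fresh $v$. A second action has guard $\mathit{Order}(u)$ and adds $\mathit{Item}(u,v)$ for a fresh $v$.

## 4 Temporal logic for DMS: LTL-FO

Following [8], an LTL-FO property has the form $\forall\vec u.\,\psi$. Here $\psi$ is an LTL formula whose atoms are arbitrary queries with free variables among $\vec u$. An example is
$$\forall u.\ \mathbf G\big(\mathit{Order}(u)\Rightarrow\mathbf F\,\exists v.\,\mathit{Item}(u,v)\big).$$
As in [1], the variables $\vec u$ range over the values that are active somewhere in the run. An atom is false at a position where one of its free variables is inactive. LTL-FO is thus a fragment of the logic MSO-FO of [1].

## 5 Two notions of recency

Let $b\ge1$. A *configuration* is an instance $I$ with a list $L$ that enumerates $\mathrm{adom}(I)$ from least to most recent. The *window* consists of the last $\min(b,|L|)$ entries. An execution or run is *$b$-bounded* if every step takes all its parameters from the window. The list is updated in one of two ways.

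**Creation order.** Append the fresh values in the order of $\vec v$, and remove the values that have become inactive. This is the semantics of [1].

**Access order.** First move the values of the parameters to the end of the list, keeping their relative order. Then proceed as for the creation order.

For $b=1$ the two orders coincide.

**Example 5.1.** In Example 3.1, an order receives at most $b$ items under the creation order. Under the access order with $b=2$, it can receive any number.

We study two problems, for either order.

> **Problem:** REACH
> **Input:** A DMS and a proposition $p$.
> **Question:** Does some $b$-bounded execution reach an instance containing $p$?

> **Problem:** VIOLATE
> **Input:** A DMS and an LTL-FO property.
> **Question:** Does some $b$-bounded run violate the property?

VIOLATE is the complement of model checking.

**Theorem 5.1.** *Under the creation order, REACH and VIOLATE are 2-NEXPTIME-complete for $b=1$ and 2-EXPSPACE-complete for every fixed $b\ge2$. The lower bounds hold for arity at most two. The upper bounds hold for unbounded arity. The problems remain in 2-EXPSPACE when $b$ is part of the input in binary.*

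**Theorem 5.2.** *Under the access order, for every fixed $b\ge2$, REACH and VIOLATE are*

1. *$(b+1)$-EXPSPACE-complete for unbounded arity;*
2. *$(b+1)$-NEXPTIME-complete when arities are bounded by a fixed $a\ge2$.*

*When $b$ is part of the input, they are decidable but not elementary.*

REACH reduces to VIOLATE: add an action with no effect and take the property $\mathbf G\neg p$. We therefore prove the upper bounds for VIOLATE (Section 6) and the lower bounds for REACH (Section 7).

**Remark 5.1.** Theorem 5.1 fails if data quantifiers and temporal operators may be nested freely. Consider a DMS that creates labelled values one at a time, deletes them one at a time, and then idles. With $b=1$, deletion proceeds from newest to oldest. At the turning point, $u$ is therefore older than $v$ exactly when $\mathbf F(\mathit{Active}(u)\wedge\neg\mathit{Active}(v))$ holds. This embeds first-order satisfiability over ordered finite words, which is non-elementary [14].

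## 6 Upper bounds

Let $\eta\ge1$ bound the number of fresh variables of an action, and put $c=b+\eta$. Set
$$h=\begin{cases}0&\text{for the creation order,}\\ b-1&\text{for the access order.}\end{cases}$$
We treat $h$ as a constant, and call a quantity *feasible* if it is $E_{h+2}$. Note that $h<c$, and that $c=E_1$ even when $b$ is given in binary.

We first describe the reachable databases (Section 6.1). We then introduce the words that encode them and count their types (Sections 6.2 and 6.3). Finally we construct and analyse a pushdown system (Sections 6.4 and 6.5).

### 6.1 The shape of a recency-bounded database

Number the positions of $L$ from $1$. For $i\ge0$, let $U_i$ be the set of values at positions greater than $i$ that share a fact with a value at a position at most $i$.

**Lemma 6.1.** *In every configuration reached by a $b$-bounded execution, and for every $i$, we have $|U_i|<c$. Moreover, at most $h$ values of $U_i$ have position at least $i+c$.*

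*Proof.* We use induction on the execution. Consider a step before which $\ell$ entries lie outside the window. The step changes neither these entries nor the facts containing them. Afterwards the list has length at most $\ell+c$, and its non-fresh values have positions at most $\ell+b$.

For $i>\ell$, both claims follow from the bound on the length. For $i\le\ell$, the set $U_i$ is unchanged, so only the claim about positions needs proof.

Under the creation order, positions never increase. Under the access order there are two cases. If $i+c\le\ell+1$, a non-fresh value with position at least $i+c$ already had such a position before the step. If $i+c\ge\ell+2$, at most $b-1$ non-fresh values have such a position. ∎

### 6.2 Register words

Take $c$ registers, numbered by $[c]=\{1,\dots,c\}$. A *letter* is a triple $(X,F,o)$ where:

- $X\subseteq[c]$ is the set of *reloaded* registers;
- $F$ is a set of facts of positive arity over $[c]$;
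- $o\in[c]$ is an annotation, used in Section 6.4.

The number $g$ of letters is $E_2$.

A word $w$ defines a structure $\mathcal D(w)$ as follows. Start with distinct elements in the registers. For each letter, put new distinct elements into the registers in $X$, and then add the facts $F$ on the current register contents. Constants $\mathit{in}_j$ and $\mathit{out}_j$ name the initial and final contents of register $j$.

Fix a rank $q=n^{O(1)}$. Write $w\equiv w'$ if $\mathcal D(w)$ and $\mathcal D(w')$ satisfy the same sentences of rank at most $q$, with quantifiers ranging over all elements. The classes of $\equiv$ are called *types*.

The structure $\mathcal D(wy)$ is obtained by gluing the out-constants of $\mathcal D(w)$ to the in-constants of $\mathcal D(y)$. Duplicator can play separately on the two parts, so $\equiv$ is a congruence. Playing the identity on $\mathcal D(y)$ gives the following further property.

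**Fact 2.** *The truth in $\mathcal D(wy)$ of a formula of rank at most $q$, with parameters from $\mathcal D(y)$, depends on $w$ only through its type.*

A word *keeps* a register if none of its letters reloads it. A word is *thin* if each of its factors of length $c$ keeps at most $h$ registers.

### 6.3 Counting types

**Lemma 6.2.** *Let $Z\subsetneq[c]$. Let $w=w_1\cdots w_m$ and $w'=w'_1\cdots w'_{m'}$, where $m,m'\ge1$ and every block $w_i$, $w'_i$ keeps exactly $Z$. If the two strings of block types satisfy the same sentences of rank at most $q+3$, then $w\equiv w'$.*

*Proof.* Call the contents of the registers in $Z$ *global*. Any other element lies in one block, or in two consecutive blocks, as $\mathit{out}_j$ of the first and $\mathit{in}_j$ of the second. Its *home* is the first block containing it.

Duplicator runs an auxiliary game on the strings of block types. She spends two rounds matching the first positions and the last positions. She answers a global element by the corresponding global element. If Spoiler picks an element with home $i$, she plays $i$ in the string game and obtains a position $i'$. She then answers by a fixed winning strategy for the pair of blocks $(i,i')$.

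That strategy respects constants, and $i=1$ exactly when $i'=1$. Her answer therefore has home $i'$. It follows that equalities among chosen elements and constants are preserved.

Suppose that a fact on chosen elements and constants is added in block $i$. Use the last round of the string game to match $i$ with some $i'$. Each argument of the fact is global, has home $i$, or has home $i-1$. In the last case it is $\mathit{out}_j$ of block $i-1$, and hence $\mathit{in}_j$ of block $i$. Its partner is then $\mathit{out}_j$ of block $i'-1$, and hence $\mathit{in}_j$ of block $i'$.

Thus the game on the blocks $(i,i')$ matches every argument with its partner, and the fact holds on the partners. The converse is symmetric. ∎

The next lemma is the core of the upper bounds. The number of exponentials depends on $h$, and not on the number of registers.

**Lemma 6.3.**

1. *The prefixes of any one thin word have at most $E_{h+2}$ types.*
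2. *Let $\Gamma$ be a set of $E_1$ letters, each keeping at most $h$ registers. Then the words of $\Gamma^*$ have at most $E_{h+2}$ types altogether.*

*Proof.* Let $W$ be the set of thin words in case 1, and $\Gamma^*$ in case 2. In both cases $W$ is closed under factors. Consider the words of $W$ that keep at least $s$ registers. Let $N_s$ be the number of their types. Let $T_s$ be the largest number of types among the prefixes of one of them.

With $r=E_1$ from Fact 1, we claim that for $s\le h$,
$$T_s\le(2gN_{s+1})^{O(r)},\qquad N_s\le(g+1)^{T_s}.\tag{$*$}$$

*The first inequality.* Let $w\in W$ keep exactly $Z$, with $|Z|\ge s$. If $|Z|>s$, its prefixes have at most $N_{s+1}$ types. Otherwise, repeatedly cut off a shortest prefix that keeps exactly $Z$, until none remains. This produces blocks $w_1,\dots,w_m$ and a remainder.

Every prefix of $w$ has the form $w_1\cdots w_jx$, where $x\in W$ keeps a proper superset of $Z$. Every block is such a word $x$ followed by one letter. So there are at most $N_{s+1}$ types for $x$, and at most $A=gN_{s+1}$ types of blocks.

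By Fact 1 and Lemma 6.2, the type of $w_1\cdots w_j$ is determined by three features of its string of block types. As $j$ ranges from $1$ to $m$:

- the prefix of length $r$ takes at most $r$ values;
- the suffix of length $r$ takes at most $(A+1)^r$ values;
- the vector counting the factors of length at most $r$, truncated at $r$, takes at most $r(A+1)^r+1$ values, because no coordinate ever decreases.

Multiplying these bounds, and allowing for $j=0$ and for $x$, gives the inequality.

*The second inequality.* If two prefixes of $w$ have the same type, deleting the factor between them preserves the types of all later prefixes. Repeating this yields an equivalent word of length less than $T_s$. That word need not lie in $W$, which does not affect the count.

*Case 1.* A thin word that keeps more than $h$ registers has length less than $c$. Hence $N_{h+1}\le(g+1)^c=E_2$. Now $(*)$ gives $T_h=E_2$, $N_h=E_3$, $T_{h-1}=E_3$, and so on, down to $T_0=E_{h+2}$.

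*Case 2.* In a nonempty word that keeps $h$ registers, every letter keeps exactly those registers. Its structure has one piece for each letter, and the pieces share only the contents of the kept registers. Its type is therefore determined by its last letter and the number of occurrences of each letter, counted up to $q+1$. Hence
$$N_h\le1+|\Gamma|(q+2)^{|\Gamma|}=E_2.$$
Applying $(*)$ a further $h$ times gives $N_0=E_{h+2}$. ∎

### 6.4 Encoding a run as a pushdown run

**Codes.** Given a reachable configuration, define the *bags* $B_i=U_i\cup\{L[i]\}$. Each has at most $c$ values, and $B_{i-1}\cap B_i=U_{i-1}$. Every value lies in an interval of bags that ends at its own position. We can therefore choose, greedily from left to right, a map $\nu$ from values to registers that is injective on every bag.

The corresponding *code* has $i$-th letter $(X_i,F_i,o_i)$, where:

- $X_i=[c]\setminus\nu(U_{i-1})$;
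- $F_i$ is the $\nu$-image of the facts whose least recent value is $L[i]$;
- $o_i=\nu(L[i])$.

A value is loaded at its first bag and kept through its last. So the structure of a code is the instance without its propositions, together with some elements that occur in no fact.

**Lemma 6.4.** *Every code is thin.*

*Proof.* Suppose that the letters $i+1,\dots,i+c$ keep a register. It is $\nu(z)$ for some $z\in U_i$. Since $\nu$ is injective on bags, $z$ belongs successively to $U_{i+1},\dots,U_{i+c-1}$. Its position is thus at least $i+c$, and Lemma 6.1 applies. ∎

**Steps.** Write a code as $wy$, where $y$ encodes the window, and let $\ell=|w|$. Say that a letter *uses* the registers it keeps, those occurring in its facts, and its annotation. The $i$-th letter uses exactly $\nu(B_i)$. A register $j$ used by letter $i$ holds $L[i']$, where $i'\ge i$ is least with $o_{i'}=j$. Consequently, $y$ determines the facts among the window values, the set $U_\ell$, and the registers of $U_\ell$.

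Given an action and a choice of parameters, we can compute from $y$:

- the new facts among window values and fresh values;
- the survivors, which are the values in $U_\ell$ or in one of these facts;
- the order of the survivors and their bags.

Extend the register assignment on $U_\ell$ to the new bags. This gives a word $y'$ of length at most $c$ such that $wy'$ is a code of the next configuration.

To evaluate the guard, replace its propositions by their truth values and relativise its quantifiers to elements occurring in a fact. Choose $q$ at least as large as the resulting ranks. By Fact 2, the outcome depends on $w$ only through its type.

**The property.** To refute $\forall\vec u.\,\psi$, we guess a value for each variable $u_j$ at the moment that value is created. We record it by a new unary *mark* $M_j$, stored in the letter of that value. Marks are ignored when survivors are computed, and they disappear with their values.

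Each atom $Q$ of $\psi$ becomes a sentence: quantify its free variables existentially, and require each $u_j$ among them to satisfy $M_j$. We choose $q$ large enough for the relativised forms of these sentences too. We also take a Büchi automaton for $\neg\psi$ with $E_1$ states [16].

**The pushdown system.** A control state stores the propositions, the Büchi state, the set of marks already placed, and a buffer of at most $c$ letters. There are $E_2$ control states. The stack, read from the bottom and followed by the buffer, is the current code. The transitions are as follows.

- If the buffer has more than $b$ letters, push its first letter.
- If it has fewer than $b$ letters and the stack is nonempty, pop a letter to its front.
- Otherwise the buffer encodes the window. Advance the Büchi automaton on the current truth values of the atoms, and simulate one step of the DMS. Marks not yet placed may be put on fresh values.

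A transition of the third kind is *accepting* if all marks have been placed and the Büchi state is accepting. By construction, VIOLATE has a positive answer exactly when some run of this system takes infinitely many accepting transitions.

By Lemma 6.4 the stack is always thin. We may therefore forbid pushes that would destroy thinness.

### 6.5 Concluding the upper bounds

**Profiles.** The *profile* of a thin word consists of its type and its last $c$ letters, or all its letters if it is shorter. The profile of the stack and the control state determine the enabled transitions. The profile $\tau$ of a word $w$ also determines whether $w\gamma$ is thin for a letter $\gamma$, and if so its profile $\tau\gamma$. Profiles thus form a partial deterministic automaton.

By Lemma 6.3(1), there is a feasible $P$ such that

> every path from the initial profile visits at most $P$ distinct profiles. $\qquad(\dagger)$

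In particular, every profile is represented by a word of length less than $P$. On representatives of feasible length, we can evaluate formulas and solve the $q$-round game in feasible time. So we can compute transitions and compare profiles in feasible time.

**Summaries.** We use summaries, as is standard for pushdown systems [5, 9]. Let $\Sigma(\tau)$ contain $(\kappa,\kappa',f)$ if the system can move from control state $\kappa$ to $\kappa'$, starting and ending with the same stack of profile $\tau$ and never popping a letter of that stack. The bit $f$ records whether an accepting transition was taken.

These sets form the least family satisfying three rules:

1. $\Sigma(\tau)$ contains the empty moves and the stack-preserving transitions enabled at $\tau$.
2. $\Sigma(\tau)$ is closed under composition.
3. A push of $\gamma$, followed by a member of $\Sigma(\tau\gamma)$ and a pop of $\gamma$, gives a member of $\Sigma(\tau)$.

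Form a graph on the pairs $(\kappa,\tau)$, with an edge for each push and each summary. An infinite run has infinitely many moments after which no letter of the current stack is ever popped. Consecutive such moments are joined by an edge. Hence an accepting run exists exactly when the graph has a reachable cycle containing an edge with $f=1$.

By $(\dagger)$, a path from the initial node visits only feasibly many distinct nodes. We can therefore guess a witnessing path and cycle of feasible length. It remains to compute $\Sigma(\tau)$ for a given $\tau$.

**Feasible space.** One path can visit every profile in a strongly connected component of the profile automaton. By $(\dagger)$, each component has at most $P$ profiles, and each chain of components has length at most $P$. Also, a profile reachable from $\tau$ is reachable by a word of length less than $P$. So exhaustive search lists the component of $\tau$ in feasible space.

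We compute $\Sigma$ on this component by applying the three rules until nothing changes. Whenever rule 3 needs a profile outside the component, we recompute its summary by a recursive call. The recursion has depth at most $P$, and each call uses feasible space.

By Savitch's theorem, VIOLATE is in $(h+2)$-EXPSPACE. This proves the space bounds in both theorems. The bound $P$ is computable from $(*)$, so the procedure is also effective when $b$ is part of the input under the access order.

**Feasible time.** Now let $b$ be fixed and $h=b-1$. Assume that $b=1$ or that arities are bounded by a constant. Call a letter *light* if it uses at most $b$ registers. Under our assumption there are only polynomially many facts over $b$ registers, so there are $E_1$ light letters. Let $\Gamma$ be the set of light letters that keep at most $b-1$ registers.

Runs from the initial configuration have two properties.

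- *Only light letters are popped.* When letter $i$ is popped, fewer than $b$ values follow position $i$, so $|B_i|\le b$.
- *A letter pushed onto a light letter keeps at most $b-1$ registers.* Indeed, letter $i+1$ keeps $|U_i|=|B_i|-1$ registers.

Remove the transitions that violate these properties. The rules for $\Sigma(\tau)$ now refer, directly or indirectly, only to $\tau$ and to profiles $\tau\gamma y$ with $\gamma$ light and $y\in\Gamma^*$.

By Lemma 6.3(2), there are feasibly many such profiles. Breadth-first search lists them in feasible time, and iterating the rules on them computes $\Sigma(\tau)$ in feasible time. Hence VIOLATE is in $(b+1)$-NEXPTIME. This completes the upper bounds.

## 7 Lower bounds

We store the computation table of a Turing machine in the database. Its coordinates are tree-shaped numerals in the style of [7, 11]. The number of slots determines which numerals can be built, and which can also be erased. Throughout, $k$ is a constant and $n$ is polynomial in the length of the machine's input.

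### 7.1 Numerals

A numeral denotes a pair of numbers. For $j=1,2$, its $j$-th number is $\sum_{m\in A_j}2^m$, where $A_j$ is its set of *digits*.

Numerals of level $0$, called *leaves*, come in two formats. Each construction uses only one of them.

- A *path leaf* is the first vertex of a $\mathit{Next}$-path with at most $2^n$ vertices. The set $A_j$ contains the distances from that vertex to the vertices marked $\mathit{Bit}_j$.
- A *table leaf* is a value $y$ with a parent $x$, together with facts $\mathit{Tab}_j(x,y,z_1,\dots,z_n)$ in which each $z_i\in\{x,y\}$. The set $A_j$ contains these tuples $\vec z$, read in binary with $x$ as $0$ and $y$ as $1$.

A numeral of level $i+1$ is a value joined by a binary relation $\mathit{Child}$ to any number of disjoint numerals of level $i$. Its set $A_j$ contains the $j$-th numbers of the children marked $\mathit{Flag}_j$. Unary relations record the level or role of every value.

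By induction, numerals of level $k$ denote all pairs of numbers below $\exp_{k+2}(n)$. With path leaves, all relations have arity at most two.

**Lemma 7.1.** *For $j=1,2$, a query of size polynomial in $n$ compares the $j$-th numbers of two numerals of level $k$.*

*Proof.* A digit set $A$ denotes a smaller number than $A'$ exactly when some $m\in A'\setminus A$ is such that all members of $A$ above $m$ lie in $A'$. So constantly many copies of a query comparing digits suffice to compare numerals. By induction on the level, it remains to compare the digits of leaves.

For tables this is a lexicographic comparison. For paths, let $\mathit{same}_i(x,y,x',y')$ state that there are paths from $x$ to $y$ and from $x'$ to $y'$ of a common length less than $2^i$. Take $x=y\wedge x'=y'$ for $i=0$, and define $\mathit{same}_{i+1}$ by
$$\begin{aligned}\exists z,t,z',t'.\ &\big[(z=t\wedge z'=t')\vee(\mathit{Next}(z,t)\wedge\mathit{Next}(z',t'))\big]\\ &\wedge\ \forall\vec s.\,\big[\big(\vec s=(x,z,x',z')\vee\vec s=(t,y,t',y')\big)\Rightarrow\mathit{same}_i(\vec s)\big].\end{aligned}$$
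Put $\mathit{near}(x,y)=\mathit{same}_n(x,y,x,y)$. This selects the vertices on the path of a leaf $x$. A vertex $y$ on the path of $x$ is a smaller digit than $y'$ on the path of $x'$ exactly when
$$\exists z.\ \mathit{same}_n(x,y,x',z)\wedge z\ne y'\wedge\mathit{near}(z,y').\qquad∎$$

### 7.2 Building and erasing cells

A *cell* is a numeral of level $k$ whose root carries a label from a finite set. Its two numbers are its *coordinates*. We define two routines, whose control states are propositions. Both operate on disjoint unions of cells.

**Build** creates a labelled root marked $\mathit{Open}$. It then performs any number of the following actions, choosing flags and bits freely:

- give a fresh open child to an open node of positive level;
- extend a path at its open end, passing the mark to the fresh vertex;
- add a table fact to an open leaf;
- remove an $\mathit{Open}$ mark.

It may finish when no value is open and every path vertex is $\mathit{near}$ the first vertex of its path. The table action has $n+2$ parameters, but they take only two distinct values.

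**Erase** marks one value, and its guards confine all further actions to the cell containing the mark. It may move the mark or delete a table fact. It may also delete an unmarked value that has no child, successor or table, together with its incoming edge and unary facts. It finishes by deleting the marked root once nothing else remains of the cell.

Both routines have polynomial size, and their guards can restrict the label of the cell. In *any* execution, a completed Build adds exactly one cell and a completed Erase removes exactly one. Other cells are unchanged.

For the access order we add two conveniences. The first is an action with one parameter and no effect, which lets us permute the window between steps. The second is a variant of every action with $b$ further, unconstrained parameters. When these cover the window, the step does not reorder it.

**Lemma 7.2.** *In the following cases, any sequence of Builds with prescribed labels and coordinates has a $b$-bounded execution.*

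1. *Creation order, $b\ge2$, $k=0$, path leaves.*
2. *Access order, $b\ge2$, $k=b-1$, table leaves.*
3. *Access order, $b\ge1$, $k=b-1$, path leaves.*

*In cases 1 and 2, the sequence may also contain Erases, each removing the newest remaining cell.*

*Proof.* In case 1, Build touches only the newest value. Erase walks back along the newest path and touches only the two newest values.

In cases 2 and 3, build the cell depth first. At any time the open values are at most $b-1$ inner nodes and at most one leaf or path end. We maintain the following invariant: the list consists of the old list, then the closed values of the cell in order of closing, then its open values.

All open values are then in the window, so the required actions are allowed. Fresh values are open and are appended at the end. Just before a value loses its mark, we permute the open values so that it comes first among them. This preserves the invariant.

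In case 2, the finished cell occupies the end of the list in post-order. A post-order ends with the rightmost branch of the tree, which has at most $b$ nodes. Mark the root. If the tree has other nodes, the childless node of the rightmost branch and its parent are both in the window. So we can delete that node's table, if any, and then the node itself. What remains is the post-order of the remaining tree. Repeating this, and finally deleting the root, restores the old list. ∎

### 7.3 Concluding the reduction

Let $M=\exp_{k+2}(n)$. Consider a one-tape alternating machine whose computations on the given input halt in fewer than $M$ steps and use fewer than $M$ tape squares. We may assume that each non-halting configuration has a $0$-successor and a $1$-successor.

The label of a cell consists of a tape symbol, possibly with a machine state, and a *tag*. The tag is either $\mathit{init}$, which counts as even, or a parity together with a direction in $\{0,1\}$.

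Let $Y$ and $Y'$ be the sets of first and second coordinates present in the database. A *row* is the set of cells with a given first coordinate. Rows and columns are ordered by their coordinates, which need not be consecutive numbers. The sentence $\mathit{Valid}$ states the following.

1. The set $Y$ is nonempty, and every pair in $Y\times Y'$ belongs to exactly one cell.
2. Tags are constant on rows, exactly the first row has tag $\mathit{init}$, and parities alternate.
3. Each row contains exactly one machine state. The first row spells the initial configuration, padded with blanks. A row with direction $d$ spells the $d$-successor of the preceding row.

Adjacency is definable from the order, and the successor condition is local. By Lemma 7.1, $\mathit{Valid}$ has polynomial size.

We define two operations on valid databases. Each first records the tag of the last row in propositions.

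- **Extend**$(d)$ builds one or more cells with direction $d$ and the opposite parity. It then tests $\mathit{Valid}$.
- **Retract** requires that the recorded tag is not $\mathit{init}$. It erases one or more cells with that tag, and then tests $\mathit{Valid}$.

Neither operation changes the cells tagged $\mathit{init}$. So if the test succeeds, $Y'$ is unchanged and only whole rows were added or removed. These rows all have the same parity. Since parities alternate before and after, Extend has appended exactly one row, and Retract has removed exactly the last row.

The DMS first builds cells tagged $\mathit{init}$ and tests $\mathit{Valid}$. It then evaluates the computation tree depth first, starting in mode *down*.

- In mode *down*, if the last row is halting, enter mode *up* with its result. Otherwise perform Extend$(0)$.
- In mode *up*, if there is only one row, set $p$ when the result is acceptance. Otherwise note the direction of the last row and perform Retract. If that direction was $0$ and the result does not settle the parent configuration, perform Extend$(1)$ and enter mode *down*. In the remaining cases, stay in mode *up* with the same result.

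Any execution that reaches $p$ has evaluated the computation tree correctly, so the machine accepts.

Conversely, suppose that it accepts. Use the columns $0,\dots,M-1$, and give first coordinate $t$ to the row at depth $t$. Cells can then be erased in the reverse order of their creation. By Lemma 7.2, this gives a $b$-bounded execution reaching $p$ in cases 1 and 2.

Case 1 has $M=\exp_2(n)$, and yields 2-EXPSPACE-hardness under the creation order with arity at most two. Case 2 has $M=\exp_{b+1}(n)$, and yields $(b+1)$-EXPSPACE-hardness under the access order.

For a nondeterministic machine, the DMS only needs to perform Extend with guessed directions until the last row is accepting. Nothing is erased, so case 3 applies. It yields $(b+1)$-NEXPTIME-hardness with arity at most two for every $b\ge1$. For $b=1$ this covers both orders.

Finally, these bounds and the hierarchy theorems exclude an elementary algorithm for the access order with $b$ in the input. This completes the proofs of Theorems 5.1 and 5.2.

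## 8 Related Work

The model, the creation order and the view of the recency list as a stack are due to Abdulla et al. [1]. Their decidability theorem covers all of MSO-FO, whereas our bounds concern the LTL-FO fragment. Later work classified reachability for restricted schemas and query languages [2]. For a model with ordered numerical attributes, recency-bounded reachability was shown to be EXPTIME-complete and LTL model checking undecidable [3]. By Theorem 5.1, that EXPTIME bound does not carry over to the first-order guards of [1].

The closest logical results concern evaluating a sentence on a given structure. Frick and Grohe [11] showed that the dependence on the sentence is elementary for bounded degree and, under a complexity assumption, non-elementary for trees. Lampis [13] obtained a tower whose height is linear in the pathwidth. Gajarský et al. [12] extended elementary dependence to classes of bounded elementary tree rank.

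Combining locality with an induction over long-lived vertices, as we do in Lemma 6.3, is an idea present in [13]. A bound in terms of pathwidth would not suffice here, because the pathwidth of our databases grows with the number of fresh variables, which is part of the input. We also need to follow the type of a changing database, and to determine the exact number of exponentials.

Pushdown systems with regular tests on the stack are studied in [9]. Applying that approach directly would construct the whole automaton of types. Property $(\dagger)$ lets us work in space polynomial in the number of profiles on a single path.

## 9 Conclusion

We have determined the complexity of recency-bounded reachability and LTL-FO verification for every $b\ge1$, under both the creation order and the access order. Under the creation order, slots beyond the second do not change the complexity class. Under the access order, every slot adds one exponential, even over binary schemas.

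Our lower bounds use guards with nested quantifiers and negation, and we do not know the price of a slot when quantifier alternation in guards is bounded. It also remains open which logics between LTL-FO and the freely nested logic of Remark 5.1 admit elementary verification.
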